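\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\cid}{\stackrel{\mathcal{L}}{\longrightarrow}}
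\newcommand{\cip}{\stackrel{\mathcal{P}}{\longrightarrow}}
\newcommand{\cwip}{\stackrel{w\mathcal{P}}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\Large\textbf{Random Linear Modulation without Symmetry:\\
Quadratic Forms and Normal Limits for Sub-Gaussian Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let the data $X_n$ and the modulator $\Xi_n$ be independent random vectors in $\R^{d_n}$, where $d_n\to\infty$, and let $Y_n=\Xi_n'X_n$. We assume nothing about the symmetry, continuity, moments, or dependence structure of $\Xi_n$. It is shown that $Y_n|\Xi_n$ has the same normal limit as for a standard Gaussian modulator, for all thin-shell data with $\sqrt{d_n}X_n$ uniformly sub-Gaussian, if and only if $(\Xi_n'A_n\Xi_n-\tr A_n)/d_n\to0$ in probability for all symmetric $A_n$ of bounded operator norm. This is the condition that governs the Marchenko--Pastur law. The proof rests on an inverse theorem for the central limit theorem. An isotropic $\Xi_n$ satisfies the condition if and only if there are $e^{o(d_n)}$ unit vectors such that, in any direction nearly orthogonal to all of them, the projection of $\Xi_n$ is nearly normal and is nearly independent of each orthogonal projection. The size $e^{o(d_n)}$ cannot be reduced. For a growing number of isotropic modulators satisfying the condition we obtain two universality theorems. With sub-Gaussian data and a regular channel, the mutual information per measurement is asymptotically that of Gaussian modulators. With at least a constant multiple of $d_n$ modulators, the minimum of a bounded Lipschitz empirical projection index is asymptotically that of a model which is Gaussian apart from a component taking $e^{o(d_n)}$ values. Examples include four-wise independent, sparse, and tensor product modulators, and unions of mutually unbiased bases.

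\medskip\noindent
{\em Running head}: Random Modulation without Symmetry.
\end{abstract}

\tableofcontents

\section{Introduction and motivation}
\label{sec_intro}

Random linear modulation replaces a data vector $X_n\in\R^{d_n}$ by the scalar $Y_n=\Xi_n'X_n$, where the modulator $\Xi_n$ is drawn independently of $X_n$. When $\Xi_n$ is standard Gaussian, or is uniform on a sphere, the conditional distribution of $Y_n$ given $\Xi_n$ is nearly normal provided that $X_n$ has nearly constant length and is nearly orthogonal to an independent copy of itself. This goes back to \citet{Sudakov} and \citet{DF}, and the two conditions were shown to be necessary by \citet{DZ}. The proofs use rotation invariance. However, many modulators in use, such as random signs, sparse vectors, pseudorandom code words and tensor products, are not rotation invariant.

Our starting point is the article of \citet{BR}, whose modulators are scale mixtures of standard Gaussian vectors. Within that class they show, by means of P\'olya's characterization of the normal law, that the conditional distribution of $Y_n$ is asymptotically nonrandom only for Gaussian modulators. They ask for a theory that covers non-spherical modulators, and discrete ones in particular. They also raise the case in which the number of modulators grows with the dimension.

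The results known to us beyond rotation invariance rely on special structure. \citet{Bobkov} treated independent signs. \citet{JLV} treated the case in which both vectors are log-concave, with bounds in terms of the Kannan--Lov\'asz--Simonovits constant, now known to be bounded \citep{BKL}. Normal approximations in specified directions were obtained under reflection symmetries by \citet{MM} and \citet{Klartag}. Limited independence does not give a central limit theorem in a specified direction: for every fixed $k$, the theorem can fail for equally weighted sums of $k$-wise independent variables \citep{BP}.

We show that, for sub-Gaussian data, the problem is decided by a condition of second order:
\begin{equation}
\label{eq_Q}
d_n^{-1}\big(\Xi_n'A_n\Xi_n-\tr A_n\big)\cip0\quad\hbox{for all nonrandom symmetric $A_n$ with $\|A_n\|_{\op}\le1$.}
\tag{Q}
\end{equation}
This condition is familiar in random matrix theory. It implies the Marchenko--Pastur law for sample covariance matrices, and for isotropic vectors it is equivalent to the validity of that law for all projections of proportional rank; see \citet{BZ} and \citet{Yaskov}. We will not use these facts. The necessity of \eqref{eq_Q} in our problem is seen at once from Gaussian data, and the work lies in proving sufficiency.

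In Section \ref{sec_inverse} we prove the inverse theorem on which the article rests. If $\Xi_n$ is isotropic and satisfies \eqref{eq_Q}, then every direction in which $\Xi_n$ is appreciably non-normal correlates with one of $e^{o(d_n)}$ fixed vectors. Moreover, every projection of $\Xi_n$ is close in distribution to the sum of one of $e^{o(d_n)}$ fixed projections and an independent normal variable. The proof shows that the error in Stein's identity at a frequency $u$ can be recovered from a very noisy observation of $u$, and so can take only few essentially different values. This step resembles the argument of \citet{KT} for locally decodable codes. Its conclusion is a low-complexity property of the kind that is assumed in the work of \citet{CD} and \citet{Eldan}.

In Section \ref{sec_weak} we deduce that an arbitrary modulator gives the Gaussian conditional limit for all thin-shell sub-Gaussian data if and only if it satisfies \eqref{eq_Q}. Either vector may be discrete, and one may condition on either. We also characterize the much smaller class of isotropic modulators that work for all data satisfying the two classical conditions. Section \ref{sec_examples} contains examples, including one which shows that the exponential scale in our results is optimal.

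In Section \ref{sec_growing} the number of modulators grows. Universality of the mutual information is known for measurement matrices with independent entries \citep{KM,Barbier}. Universality of empirical risk minimization was proved by \citet{HL} for random features, and by \citet{MS} under the hypothesis that the projections along the whole parameter set are nearly normal. It fails in general \citep{Yaakoubi}, and \citet{Wen} found a conditionally Gaussian substitute for random features in the quadratic regime. We use the replacement method of these articles, with the inverse theorem in place of a normality hypothesis, to obtain results of both kinds for every isotropic modulator satisfying \eqref{eq_Q}. They apply, respectively, to sub-Gaussian data observed through a regular channel and to bounded Lipschitz losses. Section \ref{sec_conclusions} lists some open problems.

\section{The non-normal directions of \texorpdfstring{$\boldsymbol{\Xi_n}$}{the modulator}}
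\label{sec_inverse}

Throughout, $d_n\to\infty$ and a prime denotes transposition. We write $\|\cdot\|$ for the Euclidean norm of a real or complex vector, and $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. A random vector $\Xi\in\R^d$ is \emph{isotropic} if $\E\,\Xi\Xi'=I_d$; it need not be centered. Its characteristic function is $\varphi(u)=\E\exp(\ii u'\Xi)$, and that of $\Xi_n$ is $\varphi_n$. For a finite set $\cV$ of unit vectors, let
$$
\|w\|_{\cV}=\max_{v\in\cV}|v'w|,\qquad w\in\R^d.
$$

\subsection{An inverse theorem}

The quantitative form of \eqref{eq_Q} is expressed by
$$
\delta(\Xi)=d^{-1}\sup\big\{\E|\Xi'A\Xi-\tr A|:\ A=A',\ \|A\|_{\op}\le1\big\}.
$$

\begin{theorem}
\label{thm_inverse}
Let $\Xi\in\R^d$ be isotropic, and suppose that $\Delta:=\max\{\delta(\Xi),1/d\}\le e^{-4}$. For each $T\ge1$ there is a set $\cV$ of unit vectors with
\begin{equation}
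\label{eq_size}
|\cV|\le4\exp\Big(\frac{4T^2d}{\log(1/\Delta)}\Big)
\end{equation}
such that, for all $a,w\in\R^d$ with $a'w=0$ and $\|a+w\|\le T$,
\begin{equation}
\label{eq_inverse}
\big|\varphi(a+w)-\varphi(a)\,e^{-\|w\|^2/2}\big|\le2T\|w\|_{\cV}+28T^2\Delta^{1/4}.
\end{equation}
\end{theorem}

With $a=0$, \eqref{eq_inverse} says that $w'\Xi$ is nearly normal when $\|w\|_{\cV}$ is small. With $a$ arbitrary, it says that $w'\Xi$ is also nearly independent of $a'\Xi$, even if $a$ is chosen with knowledge of $w$. Asymptotically, the hypothesis is necessary as well as sufficient.

\begin{theorem}
\label{thm_lindeberg}
For isotropic vectors $\Xi_n\in\R^{d_n}$, the following are equivalent.
\begin{itemize}
\item[{\rm(a)}] Condition \eqref{eq_Q} holds.
\item[{\rm(b)}] There are sets $\cV_n$ of unit vectors, with $\log|\cV_n|=o(d_n)$, such that $w_n'\Xi_n\cid\cN_1(0,1)$ for all unit vectors $w_n$ with $\|w_n\|_{\cV_n}\to0$.
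\item[{\rm(c)}] There are sets $\cV_n$ of unit vectors, with $\log|\cV_n|=o(d_n)$, such that for every $T>0$ and every sequence $\eps_n\to0$,
\begin{equation}
\label{eq_uniform}
\sup\big|\varphi_n(a+w)-\varphi_n(a)e^{-\|w\|^2/2}\big|\to0,
\end{equation}
the supremum being over all $a,w$ with $a'w=0$, $\|a+w\|\le T$, and $\|w\|_{\cV_n}\le\eps_n$.
\end{itemize}
\end{theorem}

When the coordinates of $\Xi_n$ are independent copies of a fixed standardized variable, (b) holds with $\cV_n$ the standard basis, by Lindeberg's theorem. Thus \eqref{eq_Q} is exactly the condition for a theorem of Lindeberg's type with subexponentially many ``coordinates.'' We can now describe all projections of $\Xi_n$.

\begin{corollary}
\label{cor_decomp}
Let $\Xi_n$ be isotropic and satisfy \eqref{eq_Q}, and let $\cV_n$ be as in Theorem \ref{thm_lindeberg}{\rm(c)}. There are numbers $\eps_n\to0$ with $\log(2|\cV_n|)=o(\eps_n^2d_n)$, and maps $\theta\mapsto a_n(\theta)$ and $\theta\mapsto w_n(\theta)$ of the unit ball of $\R^{d_n}$ into itself, with the following properties.
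\begin{itemize}
\item[{\rm(i)}] The range $\cA_n$ of $a_n$ is finite, and $\log|\cA_n|=o(d_n)$.
\item[{\rm(ii)}] $a_n(\theta)'w_n(\theta)=0$, $\|w_n(\theta)\|_{\cV_n}\le\eps_n$, and $\|\theta-a_n(\theta)-w_n(\theta)\|\le\eps_n$.
\item[{\rm(iii)}] If $\|\theta\|_{\cV_n}\le\eps_n$ then $a_n(\theta)=0$ and $w_n(\theta)=\theta$.
\item[{\rm(iv)}] For each $t\in\R$, $\ \sup_{\|\theta\|\le1}\big|\varphi_n(t\theta)-\varphi_n(ta_n(\theta))\,e^{-t^2\|w_n(\theta)\|^2/2}\big|\to0$.
\end{itemize}
\end{corollary}

\subsection{Proofs}

We begin with the key lemma. Define
$$
D(u)=\nabla\varphi(u)+\varphi(u)u=\E\big[(\ii\Xi+u)e^{\ii u'\Xi}\big],\qquad u\in\R^d.
$$
This vector vanishes identically when $\Xi\sim\cN_d(0,I_d)$, by Stein's identity. For isotropic $\Xi$ and any complex random variable $f$, Bessel's inequality gives
\begin{equation}
\label{eq_bessel}
\|\E(f\,\Xi)\|^2\le\E|f|^2.
\end{equation}
Hence $\|\nabla\varphi(u)\|\le1$ and $\|D(u)\|\le1+\|u\|$.

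\begin{lemma}
\label{lem_recovery}
Let $\Xi\in\R^d$ be isotropic, $\Delta=\max\{\delta(\Xi),1/d\}$, and $g\sim\cN_d(0,d^{-1}I_d)$. If $T\ge1$, $r\ge1$, and $\|u\|\le T$, then
$$
\Big(\E_g\big\|D(u+rg)-e^{-r^2/2}D(u)\big\|^2\Big)^{1/2}\le7Tr^2\Delta^{1/2}.
$$
\end{lemma}

\noindent\textit{Proof}:
We bound first the bias and then the fluctuation. Let $\omega(\xi)=\exp(-r^2\|\xi\|^2/2d)$. Then $\E_g\,e^{\ii rg'\xi}=\omega(\xi)$ and $\E_g(rg\,e^{\ii rg'\xi})=\ii r^2d^{-1}\omega(\xi)\xi$. By Fubini's theorem,
\begin{multline*}
\E_gD(u+rg)-e^{-r^2/2}D(u)\\
=\E\big[(\ii\Xi+u)e^{\ii u'\Xi}\big(\omega(\Xi)-e^{-r^2/2}\big)\big]+\ii r^2d^{-1}\,\E\big[\Xi\,e^{\ii u'\Xi}\omega(\Xi)\big].
\end{multline*}
The quantity $|\omega(\Xi)-e^{-r^2/2}|$ is at most $1$, and is also at most $\tfrac12r^2\big|\|\Xi\|^2/d-1\big|$. Its second moment is therefore at most $r^2\Delta/2$. By \eqref{eq_bessel},
\begin{equation}
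\label{eq_bias}
\big\|\E_gD(u+rg)-e^{-r^2/2}D(u)\big\|\le(1+T)\,r(\Delta/2)^{1/2}+r^2/d\le3Tr^2\Delta^{1/2}.
\end{equation}

The map $D$ is continuously differentiable, with Jacobian matrix
$$
\partial D(x)=-\E\big[(\Xi\Xi'-I_d)e^{\ii x'\Xi}\big]+x\,\nabla\varphi(x)'.
$$
Let $f$ be a real random variable with $|f|\le1$, and put $M=\E[(\Xi\Xi'-I_d)f]$. The matrix $M$ is symmetric and, by isotropy, $\|M\|_{\op}\le2$. Hence
$$
\|M\|_F^2=\E\big[(\Xi'M\Xi-\tr M)f\big]\le2d\,\delta(\Xi).
$$
Taking $f=\cos(x'\Xi)$ and $f=\sin(x'\Xi)$, we obtain $\|\partial D(x)\|_F\le2(d\Delta)^{1/2}+\|x\|$ for all $x\in\R^d$. The Gaussian Poincar\'e inequality, applied to the real and imaginary parts of each coordinate of $D$, now gives
\begin{align*}
\Big(\E_g\big\|D(u+rg)-\E_gD(u+rg)\big\|^2\Big)^{1/2}
&\le rd^{-1/2}\big(\E_g\|\partial D(u+rg)\|_F^2\big)^{1/2}\\
&\le2r\Delta^{1/2}+r(T+r)d^{-1/2}\le4Tr^2\Delta^{1/2}.
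\end{align*}
Adding this bound to \eqref{eq_bias} completes the proof. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{thm_inverse}}:
Set $r^2=\tfrac14\log(1/\Delta)$, so that $r\ge1$, and set $\eta=7T\Delta^{1/4}$. Since $r^2\le e^{r^2/2}$ and $e^{r^2}=\Delta^{-1/4}$, Lemma \ref{lem_recovery} gives
\begin{equation}
\label{eq_recovery}
\E_g\big\|e^{r^2/2}D(u+rg)-D(u)\big\|^2\le\eta^2,\qquad\|u\|\le T.
\end{equation}
Suppose that $u_1,\ldots,u_N$ have norms at most $T$ and that $\|D(u_j)-D(u_k)\|>4\eta$ for $j\ne k$. The sets
$$
F_j=\big\{x\in\R^d:\ \|e^{r^2/2}D(x)-D(u_j)\|\le2\eta\big\},\qquad j=1,\ldots,N,
$$
are disjoint, and $\P(u_j+rg\in F_j)\ge3/4$ by \eqref{eq_recovery} and Markov's inequality. The density of the law of $u_j+rg$ with respect to the law of $rg$ has second moment $\exp(d\|u_j\|^2/r^2)$. By the Cauchy--Schwarz inequality,
$$
9/16\le\P(rg\in F_j)\exp(dT^2/r^2).
$$
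Summing over $j$, we find that $N\le2\exp(dT^2/r^2)$.

Choose such a family with $N$ maximal. Then every $D(u)$ with $\|u\|\le T$ lies within $4\eta$ of some $D(u_j)$. Let $\cV$ consist of the real and imaginary parts of the vectors $D(u_j)$, scaled to unit length, a zero part being replaced by any unit vector. Then \eqref{eq_size} holds. Since $\|D(u_j)\|\le2T$, we have $|w'D(u_j)|\le2T\|w\|_{\cV}$, and so
\begin{equation}
\label{eq_stein}
|w'D(u)|\le2T\|w\|_{\cV}+4\eta\|w\|,\qquad w\in\R^d,\ \|u\|\le T.
\end{equation}

Finally, let $a'w=0$ and $\|a+w\|\le T$. Then $\|w\|\le T$, and for $0\le s\le1$ we have $\|a+sw\|\le T$ and
$$
\frac{\mathrm{d}}{\mathrm{d}s}\Big[e^{(s^2-1)\|w\|^2/2}\varphi(a+sw)\Big]=e^{(s^2-1)\|w\|^2/2}\,w'D(a+sw).
$$
Integrating over $[0,1]$ and applying \eqref{eq_stein}, we obtain \eqref{eq_inverse}. \qed

\medskip
The converse statements in this article all come from the next lemma. We call $B_n$ a sequence of \emph{test matrices} if $B_n$ is symmetric and positive semidefinite, $\tr B_n=d_n$, and $\|B_n\|_{\op}\le3$. For such a sequence, let $q_n=\Xi_n'B_n\Xi_n/d_n$, and let $W_n\sim\cN_{d_n}(0,B_n/d_n)$ be independent of $\Xi_n$.

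\begin{lemma}
\label{lem_test}
Let $\Xi_n\in\R^{d_n}$ be arbitrary random vectors.
\begin{itemize}
\item[{\rm(i)}] If $q_n\cip1$ for every sequence of test matrices, then \eqref{eq_Q} holds.
\item[{\rm(ii)}] If $W_n'\Xi_n\cid\cN_1(0,1)$ then $q_n\cip1$.
\item[{\rm(iii)}] If $\Xi_n$ is isotropic, then \eqref{eq_Q} holds if and only if $\delta(\Xi_n)\to0$.
\end{itemize}
\end{lemma}

\noindent\textit{Proof}:
For (i), use the test matrices $I_{d_n}$ and $(2I_{d_n}+A_n)/c_n$, where $c_n=2+d_n^{-1}\tr A_n\in[1,3]$, and subtract. For (ii), note that $\E\exp(\ii tW_n'\Xi_n)=\E\exp(-t^2q_n/2)$ and apply the continuity theorem for Laplace transforms.

In (iii), sufficiency is clear. If \eqref{eq_Q} holds, the nonnegative variables $\|\Xi_n\|^2/d_n$ have mean $1$ and tend to $1$ in probability, so they are uniformly integrable. The variables in \eqref{eq_Q} are bounded in modulus by $1+\|\Xi_n\|^2/d_n$, and hence tend to $0$ in mean. Now choose $A_n$ to attain the supremum defining $\delta(\Xi_n)$. \qed

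\medskip
\noindent\textit{Proof of Theorem \ref{thm_lindeberg}}:
Assume (a). By Lemma \ref{lem_test}(iii), $\Delta_n=\max\{\delta(\Xi_n),1/d_n\}\to0$. Put $L_n=\log(1/\Delta_n)\le\log d_n$. For large $n$, let $\cV_n$ be the union of the sets given by Theorem \ref{thm_inverse} for the integers $1\le T\le L_n^{1/4}$. Then $|\cV_n|\le4L_n^{1/4}\exp(4d_nL_n^{-1/2})=e^{o(d_n)}$, and \eqref{eq_inverse} gives (c). Taking $a=0$ and $w=tw_n$ shows that (c) implies (b).

Assume (b), and let $B_n$ be test matrices. Then $\|W_n\|\cip1$, and
$$
\P(\|W_n\|_{\cV_n}>\eps)\le2|\cV_n|\exp(-\eps^2d_n/6)\to0
$$
for each $\eps>0$. So there are $\eps_n\to0$ such that, with probability tending to $1$, $W_n/\|W_n\|$ belongs to the set of unit vectors $w$ with $\|w\|_{\cV_n}\le\eps_n$. The convergence in (b) is uniform over these sets, because it holds along every sequence chosen from them. Hence $W_n'\Xi_n\cid\cN_1(0,1)$, and Lemma \ref{lem_test} gives (a). \qed

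\medskip
\noindent\textit{Proof of Corollary \ref{cor_decomp}}:
Let $\kappa_n=d_n^{-1}\log(3|\cV_n|+3)$, so that $1/d_n\le\kappa_n\to0$, and let $\eps_n=\min\{1,\kappa_n^{1/4}\}$. Then $\log(2|\cV_n|)=o(\eps_n^2d_n)$.

Given $\theta$, start with the subspace $E=\{0\}$, and let $w=\theta-P_E\theta$, where $P_E$ is the orthogonal projection onto $E$. As long as some $v\in\cV_n$ satisfies $|v'w|>\eps_n$, adjoin $v$ to $E$ and recompute $w$. Each step reduces $\|w\|^2$ by more than $\eps_n^2$, so there are at most $\eps_n^{-2}$ steps. Let $w_n(\theta)$ be the final $w$.

For each subspace $E$ that can arise, fix an $\eps_n$-net of its unit ball with at most $(3/\eps_n)^{\dim E}$ points. Let $a_n(\theta)$ be a point of this net nearest to $P_E\theta$. Then (ii) and (iii) hold. For large $n$,
$$
\log|\cA_n|\le\eps_n^{-2}\big(\kappa_nd_n+\log(1/\eps_n)\big)\le\kappa_n^{1/2}d_n+d_n^{3/4},
$$
which gives (i). Part (iv) follows from (ii), \eqref{eq_uniform}, and the bound $\|\nabla\varphi_n\|\le1$. \qed

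\section{Weak convergence properties of \texorpdfstring{$\boldsymbol{Y_n|\Xi_n}$}{the modulated data}}
\label{sec_weak}

\subsection{Regularity conditions and a characterization of the modulators}

From now on, $X_n$ is independent of $\Xi_n$, $\tX_n$ is a further independent copy of $X_n$, and $Y_n=\Xi_n'X_n$. Neither vector is assumed to have a density. We write $Y_n|\Xi_n\cwip\cN_1(0,\sigma^2)$ if the conditional characteristic function $\varphi_{Y_n|\Xi_n}(t)$ tends in probability to $e^{-\sigma^2t^2/2}$ for each $t$, and similarly for $Y_n|X_n$. The conditions on the data are as follows.
\begin{itemize}
\item[(C.1)] $\|X_n\|^2\cip\sigma^2$ for some $\sigma>0$.
\item[(C.2)] $X_n'\tX_n\cip0$.
\item[(S)] For some $K>0$, $\ \E\exp\big(d_n(v'X_n)^2/K\big)\le2$ for all $n$ and all unit vectors $v$.
\end{itemize}
The first two are the classical thin-shell and zero-overlap conditions. The third says that $\sqrt{d_n}X_n$ is uniformly sub-Gaussian. It implies that
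\begin{equation}
\label{eq_S}
\E(v'X_n)^2\le K/d_n,\qquad\P(|v'X_n|>\eps)\le2\exp(-\eps^2d_n/K)
\end{equation}
for unit vectors $v$. Thus $\E\|X_n\|^2\le K$ and $\E(X_n'\tX_n)^2\le K^2/d_n$, so (S) implies (C.2).

\begin{theorem}
\label{thm_main}
For arbitrary random vectors $\Xi_n\in\R^{d_n}$, the following are equivalent.
\begin{itemize}
\item[{\rm(a)}] Condition \eqref{eq_Q} holds.
\item[{\rm(b)}] $Y_n|\Xi_n\cwip\cN_1(0,\sigma^2)$ for all data satisfying {\rm(C.1)} and {\rm(S)}.
\item[{\rm(c)}] $Y_n|X_n\cwip\cN_1(0,\sigma^2)$ for all data satisfying {\rm(C.1)} and {\rm(S)}.
\item[{\rm(d)}] $Y_n\cid\cN_1(0,\sigma^2)$ for all Gaussian data satisfying {\rm(C.1)} and {\rm(S)}.
\end{itemize}
If $\Xi_n$ is isotropic and $\|\Xi_n\|^2/d_n$ is uniformly integrable, these are also equivalent to:
\begin{itemize}
\item[{\rm(e)}] $\Var\big(\varphi_{Y_n|\Xi_n}(t)\big)\to0$ for all $t$ and all Gaussian data satisfying {\rm(C.1)} and {\rm(S)}.
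\end{itemize}
\end{theorem}

The vanishing variance in (e) is the property by which \citet{BR} single out the Gaussian modulators among Gaussian scale mixtures. Without symmetry it no longer forces $\Xi_n$ to be Gaussian. Under the stated moment conditions, however, it still forces the normal limit in (b).

\begin{remark}
(i) Exchanging the roles of the two vectors, (c) says that a random vector $\Xi_n$ has asymptotically standard normal weighted sums, for typical weights drawn from every sub-Gaussian law on the sphere, if and only if it satisfies \eqref{eq_Q}. For isotropic $\Xi_n$ the exceptional weights are exponentially rare. Indeed, if $\|X_n\|=1$ and $\Delta_n=\max\{\delta(\Xi_n),1/d_n\}\le e^{-4}$, then Theorem \ref{thm_inverse} and \eqref{eq_S} give, for $T\ge1$ and $\eps>0$,
$$
\P\Big(\sup_{|t|\le T}\big|\varphi_n(tX_n)-e^{-t^2/2}\big|>T^2(2\eps+28\Delta_n^{1/4})\Big)
\le8\exp\Big(\frac{4T^2d_n}{\log(1/\Delta_n)}-\frac{\eps^2d_n}{K}\Big).
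$$

(ii) A random scale can be removed. Suppose that $\Xi_n\ne0$ almost surely and let $V_n=\|\Xi_n\|/\sqrt{d_n}$. Then $(Y_n/V_n)|\Xi_n\cwip\cN_1(0,\sigma^2)$ for all data satisfying (C.1) and (S) if and only if $\Xi_n/V_n$ satisfies \eqref{eq_Q}. This covers all spherically symmetric modulators with no atom at the origin, including the stable ones.

(iii) If $X_n$ has a log-concave density, then so has $Y_n|\Xi_n$ whenever $\Xi_n\ne0$. Log-concave densities that converge weakly to a continuous density converge uniformly \citep[Proposition 2]{CS}. For such data, (b) therefore gives uniform convergence of the conditional density, in probability.
\end{remark}

If (S) is weakened to (C.2), the modulator must be nearly normal in all directions of a subspace of bounded codimension. Even independent signs fail this test.

\begin{proposition}
\label{prop_all}
Let $\Xi_n$ be isotropic. Then $Y_n|\Xi_n\cwip\cN_1(0,\sigma^2)$ for all data satisfying {\rm(C.1)} and {\rm(C.2)} if and only if, for all $t\in\R$ and $\eps>0$, there are subspaces $E_n\subseteq\R^{d_n}$ of bounded codimension such that $|\varphi_n(tu)-e^{-t^2/2}|\le\eps$ for all unit vectors $u\in E_n$.
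\end{proposition}

\subsection{Proofs}

As in the Gaussian case, we use the identities
\begin{equation}
\label{eq_two}
\E\,\varphi_{Y_n|\Xi_n}(t)=\E\,\varphi_n(tX_n),\qquad
\E|\varphi_{Y_n|\Xi_n}(t)|^2=\E\,\varphi_n\big(t(X_n-\tX_n)\big).
\end{equation}
If these tend to $e^{-\sigma^2t^2/2}$ and $e^{-\sigma^2t^2}$, respectively, then $\varphi_{Y_n|\Xi_n}(t)\to e^{-\sigma^2t^2/2}$ in mean square.

\begin{lemma}
\label{lem_coupled}
Let $\Xi_n$ be isotropic and satisfy \eqref{eq_Q}. Let each of $X_{n,1},\ldots,X_{n,k}$ satisfy {\rm(S)}, their joint distribution being arbitrary. Let $U_n=\sum_{j=1}^kt_jX_{n,j}$, where $k$ and $t_1,\ldots,t_k$ are fixed. Then $\E\big|\varphi_n(U_n)-e^{-\|U_n\|^2/2}\big|\to0$.
\end{lemma}

\noindent\textit{Proof}:
Let $\cV_n$ be as in Theorem \ref{thm_lindeberg}(c). By \eqref{eq_S} and the union bound, $\|X_{n,j}\|_{\cV_n}\cip0$ for each $j$, so $\|U_n\|_{\cV_n}\cip0$. Also, $\E\|U_n\|^2$ is bounded. Now apply \eqref{eq_uniform} with $a=0$, and use bounded convergence. \qed

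\medskip
\noindent\textit{Proof of Theorem \ref{thm_main}}:
Assume (a), and suppose first that $\Xi_n$ is isotropic. By Lemma \ref{lem_coupled} and (C.1), $\varphi_n(tX_n)\cip e^{-\sigma^2t^2/2}$, which is (c). Since $\|X_n-\tX_n\|^2\cip2\sigma^2$, the lemma also gives $\varphi_n(t(X_n-\tX_n))\cip e^{-\sigma^2t^2}$. Then (b) follows from \eqref{eq_two}.

For general $\Xi_n$, let $\bar\Xi_n=\Xi_n$ if $\|\Xi_n\|^2\le2d_n$, and $\bar\Xi_n=0$ otherwise. By \eqref{eq_Q}, $\P(\bar\Xi_n\ne\Xi_n)\to0$, and by bounded convergence $\eta_n:=\delta(\bar\Xi_n)\to0$. Let $\Gamma_n=\E\,\bar\Xi_n\bar\Xi_n'$, with eigenvalues $\lambda_j$. Taking $A=\mathrm{sign}(\Gamma_n-I_{d_n})$ in the definition of $\delta$ gives $\sum_j|\lambda_j-1|\le\eta_nd_n$. Using the spectral calculus, define
$$
\widehat\Xi_n=\max(\Gamma_n,I_{d_n})^{-1/2}\,\bar\Xi_n+(I_{d_n}-\Gamma_n)_+^{1/2}Z_n,
$$
where $Z_n\sim\cN_{d_n}(0,I_{d_n})$ is independent of everything else. Then $\widehat\Xi_n$ is isotropic and
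$$
\E\|\widehat\Xi_n-\bar\Xi_n\|^2=\sum_{\lambda_j>1}(\lambda_j^{1/2}-1)^2+\sum_{\lambda_j<1}(1-\lambda_j)\le\eta_nd_n.
$$
Since $|x'Ax-y'Ay|\le\|x-y\|(\|x\|+\|y\|)$ when $\|A\|_{\op}\le1$, we obtain $\delta(\widehat\Xi_n)\le\eta_n+3\eta_n^{1/2}\to0$. So (b) and (c) hold for $\widehat Y_n=\widehat\Xi_n'X_n$. By \eqref{eq_S}, $\E[(\widehat\Xi_n-\bar\Xi_n)'X_n]^2\le K\eta_n$, and hence $\E|e^{\ii tY_n}-e^{\ii t\widehat Y_n}|\to0$. Conditioning on $(\Xi_n,Z_n)$, or on $X_n$, transfers (b) and (c) to $Y_n$.

Each of (b) and (c) implies (d), on taking expectations. The Gaussian vectors $W_n$ of Lemma \ref{lem_test} satisfy (C.1) with $\sigma=1$ and (S) with $K=12$, so (d) implies (a).

Clearly (b) implies (e). Assume (e) and the moment conditions, and take $X_n=W_n$. Then $\varphi_{Y_n|\Xi_n}(1)=e^{-q_n/2}$. The variables $q_n\le3\|\Xi_n\|^2/d_n$ are uniformly integrable and have mean $1$. Every subsequential limit law of $q_n$ is thus degenerate, by (e), and has mean $1$. Hence $q_n\cip1$, and Lemma \ref{lem_test}(i) gives (a). \qed

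\medskip
\noindent\textit{Proof of Proposition \ref{prop_all}}:
For necessity, fix $t$ and $\eps$. Let $f_n(u)$ be one of the four functions obtained by taking plus or minus the real or imaginary part of $\varphi_n(tu)-e^{-t^2/2}$. Choose a maximal orthonormal family on which $f_n>\eps/2$, and suppose that its size tends to infinity along a subsequence. Let $X_n$ be uniform on the family for those $n$, and uniform on the unit sphere otherwise. These data satisfy (C.1), with $\sigma=1$, and (C.2), but $\E\,\varphi_n(tX_n)\not\to e^{-t^2/2}$. This is a contradiction. So all four families have bounded size, and by maximality the orthogonal complement of their union serves as $E_n$.

For sufficiency, let $\bar X_n=X_n$ if $\|X_n\|\le2\sigma$ and $\bar X_n=0$ otherwise. The quantity $\|\E\,\bar X_n\bar X_n'\|_F^2$ is the second moment of the inner product of two independent copies of $\bar X_n$, and it tends to $0$ by (C.2). Hence $X_n-P_{E_n}X_n\cip0$ whenever $E_n$ has bounded codimension. Apply the hypothesis at $\sigma t$ and at $\sqrt2\,\sigma t$, and recall that $\|\nabla\varphi_n\|\le1$. Since $\eps$ is arbitrary, we obtain $\varphi_n(tX_n)\cip e^{-\sigma^2t^2/2}$ and $\varphi_n(t(X_n-\tX_n))\cip e^{-\sigma^2t^2}$. Now use \eqref{eq_two}. \qed

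\section{Examples of distributions satisfying (Q) and (S)}
\label{sec_examples}

Conditions (C.1) and (S) hold for the uniform distributions on the unit sphere, the unit ball, the cube $[-d_n^{-1/2},d_n^{-1/2}]^{d_n}$, and the vertices of that cube. They hold for $\cN_{d_n}(0,\Sigma_n)$ if $\tr\Sigma_n\to\sigma^2$ and $\|\Sigma_n\|_{\op}=O(1/d_n)$. Condition (S) is preserved by orthogonal maps, by mixtures with a common $K$, and by sums of a bounded number of arbitrarily dependent vectors. We turn to the modulators.

\begin{example}
Let $\Xi\in\R^d$ have four-wise independent coordinates with mean $0$, variance $1$, and fourth moments at most $m_4$. For symmetric $A=(a_{jk})$,
$$
\Var(\Xi'A\Xi)\le m_4\sum_ja_{jj}^2+2\sum_{j\ne k}a_{jk}^2,
$$
so $\delta(\Xi)^2\le(m_4+2)/d$. Thus \eqref{eq_Q} holds for four-wise independent signs. It also holds for sparse modulators whose independent coordinates equal $\pm(d_n/s_n)^{1/2}$ with probability $s_n/2d_n$ each and vanish otherwise, however slowly $s_n\to\infty$.
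\end{example}

\begin{example}
If $\Xi_1\in\R^{p}$ and $\Xi_2\in\R^{q}$ are independent and isotropic, then $\Xi_1\otimes\Xi_2$ is isotropic and $\delta(\Xi_1\otimes\Xi_2)\le\delta(\Xi_1)+\delta(\Xi_2)$. To see this, let $\|A\|_{\op}\le1$ and condition on $\Xi_2$. The quadratic form of $A$ becomes a form in $\Xi_1$ whose matrix has norm at most $\|\Xi_2\|^2$. The trace of that matrix is a form in $\Xi_2$ whose matrix has norm at most $p$ and trace $\tr A$. Hence \eqref{eq_Q} passes to rank-one matrix modulators.
\end{example}

\begin{example}
Two orthonormal bases of $\R^d$ are mutually unbiased if all inner products between them equal $\pm d^{-1/2}$. When $d$ is a power of $4$, there are $d/2+1$ pairwise mutually unbiased bases \citep{CCKS}. Let $\Xi/\sqrt d$ be uniform on the union of $k$ of them. The spaces of traceless matrices that are diagonal in the different bases are mutually orthogonal. Applying Bessel's inequality to $A_0=A-d^{-1}(\tr A)I_d$, we obtain
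$$
d^{-2}\,\E(\Xi'A\Xi-\tr A)^2\le\|A_0\|_F^2/(kd),
$$
so $\delta(\Xi)\le k^{-1/2}$. Thus \eqref{eq_Q} can hold with $k_nd_n$ support points, however slowly $k_n\to\infty$.

It cannot hold with $O(d_n)$ support points. In that case the $\lfloor d_n/2\rfloor$ most probable points have total probability bounded away from $0$, and \eqref{eq_Q} fails for the projection onto the orthogonal complement of their span.
\end{example}

\begin{example}
\label{ex_sharp}
Let $m_n\to\infty$ with $m_n\le d_n$. Let $\Xi_n=(\zeta_n,Z_n)$, where $\zeta_n$ is uniform on the $2m_n$ vectors $\pm\sqrt{m_n}\,e_j\in\R^{m_n}$ and $Z_n\in\R^{d_n-m_n}$ is an independent standard Gaussian vector. Then $\Xi_n$ is isotropic. Let $X_n$ be uniform on $\{\pm m_n^{-1/2}\}^{m_n}\times\{0\}$. Then $Y_n=\pm1$, although $\|X_n\|=1$ and, by Hoeffding's inequality,
\begin{equation}
\label{eq_sharp}
\P(|v'X_n|>\eps)\le2\exp(-\eps^2m_n/2),\qquad\|v\|=1.
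\end{equation}

With $m_n=d_n$, this shows that isotropy and constant length of $\Xi_n$ cannot replace \eqref{eq_Q}.

If $m_n=o(d_n)$ then \eqref{eq_Q} holds, since $\|\zeta_n\|^2=o(d_n)$. So the factor $d_n$ in (S) cannot be replaced by any sequence of smaller order. Moreover, if $\log|\cV_n|=o(m_n)$ then $\|X_n\|_{\cV_n}\cip0$ by \eqref{eq_sharp}, so these sets cannot serve in Theorem \ref{thm_lindeberg}(b). Since $m_n=o(d_n)$ is arbitrary, the bound $\log|\cV_n|=o(d_n)$ cannot be improved.
\end{example}

\section{A growing number of modulators}
\label{sec_growing}

In this section $\Xi_n$ is isotropic, $\Xi_{n,1},\Xi_{n,2},\ldots$ are independent copies of $\Xi_n$, and $G_n,G_{n,1},G_{n,2},\ldots$ are independent $\cN_{d_n}(0,I_{d_n})$ vectors. All these vectors are independent of one another and of the data.

\subsection{Two universality theorems}

Suppose that each projection $\Xi_{n,j}'X_n$ is sent through an independent use of a fixed channel, that is, a Markov kernel from $\R$ to a standard Borel space, and denote the output by $O_j$. Let
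$$
I_n(l)=I\big(X_n;O_1,\ldots,O_l\,\big|\,\Xi_{n,1},\ldots,\Xi_{n,l}\big)
$$
be the conditional mutual information, and let $I_n^G(l)$ be the same quantity for the modulators $G_{n,j}$.

For a probability measure $\nu$ on $\R$, let $m_2(\nu)$ be its second moment, and let $J(\nu)$ be the mutual information between an input with law $\nu$ and its output. We call the channel \emph{regular} if $J(\nu)\le C(1+m_2(\nu))^{1/2}$ for some $C$, and $J$ is weakly continuous on each set $\{\nu:m_2(\nu)\le M\}$.

A channel with finitely many outputs and continuous transition probabilities is clearly regular. So is the addition of nondegenerate Gaussian noise. In that case $J$ grows at most logarithmically in $m_2$. The output densities $f$ are uniformly bounded and converge pointwise under weak convergence of $\nu$. Their entropies converge too when $m_2$ is bounded, because $|f\log f|$ is at most a constant times $f^{3/4}$, and
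$$
\int_{|y|>R}f^{3/4}\dd y\le\Big(\int y^2f\dd y\Big)^{3/4}\Big(\int_{|y|>R}y^{-6}\dd y\Big)^{1/4}.
$$

\begin{theorem}
\label{thm_info}
Let $\Xi_n$ be isotropic. Then \eqref{eq_Q} holds if and only if
\begin{equation}
\label{eq_info}
\sup_{l\ge1}\ l^{-1}\big|I_n(l)-I_n^G(l)\big|\to0
\end{equation}
for every regular channel and all data satisfying {\rm(S)}.
\end{theorem}

Consequently, when $l$ is proportional to $d_n$, any limit of $I_n^G(l)/d_n$ that is known for sub-Gaussian data and a regular channel holds for every isotropic modulator satisfying \eqref{eq_Q}.

Next, regard $\Xi_{n,1},\ldots,\Xi_{n,l}$ as a sample, and choose the direction of projection after seeing it, as in projection pursuit. The non-normal directions now matter, as the direction $e_1$ shows for random signs. The component $a_n(\theta)$ of Corollary \ref{cor_decomp} accounts for their whole effect.

\begin{theorem}
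\label{thm_erm}
Let $\Xi_n$ be isotropic and satisfy \eqref{eq_Q}, and let $a_n$ and $w_n$ be the maps in Corollary \ref{cor_decomp}. Let $h:\R\to\R$ be bounded and Lipschitz, and let $l=l_n\ge cd_n$ for some $c>0$. Then, for arbitrary nonrandom, nonempty subsets $S_n$ of the unit ball and nonrandom penalties $\rho_n:S_n\to[0,\infty)$,
\begin{multline*}
\inf_{\theta\in S_n}\Big\{\frac1l\sum_{j=1}^lh(\Xi_{n,j}'\theta)+\rho_n(\theta)\Big\}\\
-\inf_{\theta\in S_n}\Big\{\frac1l\sum_{j=1}^lh\big(\Xi_{n,j}'a_n(\theta)+G_{n,j}'w_n(\theta)\big)+\rho_n(\theta)\Big\}\cip0.
\end{multline*}
\end{theorem}

\citet{BKN} showed that a Gaussian sample of size proportional to the dimension has markedly non-normal projections. By the next result, no isotropic population satisfying \eqref{eq_Q} yields less extreme values of a projection index of this form.

\begin{corollary}
\label{cor_extremal}
Let $\Xi_n$, $h$, and $l$ be as in Theorem \ref{thm_erm}, and let $S_n$ be either the unit sphere or $\{\pm d_n^{-1/2}\}^{d_n}$. Then, for each $\eps>0$, with probability tending to $1$,
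$$
\min_{\theta\in S_n}\frac1l\sum_{j=1}^lh(\Xi_{n,j}'\theta)\le\min_{\theta\in S_n}\frac1l\sum_{j=1}^lh(G_{n,j}'\theta)+\eps.
$$
\end{corollary}

\subsection{Proofs}

\noindent\textit{Proof of Theorem \ref{thm_info}}:
Assume \eqref{eq_Q}, and replace the modulators by Gaussian ones, one at a time. At the $j$th step, let $\cF$ be generated by the other $l-1$ modulators and their outputs, and let $\mu$ be the conditional law of $X_n$ given $\cF$. The $j$th modulator is independent of $X_n$ and $\cF$ jointly. By the chain rule, the total information is the information in the other $l-1$ outputs plus $\E J(\nu)$, where $\nu$ is the image of $\mu$ under the inner product with the $j$th modulator. The first term is finite and is not changed by the replacement.

It is therefore enough to prove the following. Let $\mu_n$ be any random probability measures, independent of $(\Xi_n,G_n)$, whose mean is the law of $X_n$. Let $\nu_n$ and $\nu_n^G$ be their images under $x\mapsto\Xi_n'x$ and $x\mapsto G_n'x$. Then
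\begin{equation}
\label{eq_step}
\E J(\nu_n)-\E J(\nu_n^G)\to0.
\end{equation}
Indeed, \eqref{eq_info} follows by choosing, for each $n$, a nearly worst pair $(l,j)$.

Let $X_{n,1},\ldots,X_{n,k}$ be conditionally independent with law $\mu_n$, given $\mu_n$, and put $U_n=\sum_it_iX_{n,i}$. Denoting characteristic functions by hats, we have
$$
\E\prod_{i=1}^k\widehat\nu_n(t_i)=\E\,\varphi_n(U_n),\qquad
\E\prod_{i=1}^k\widehat\nu_n^{\,G}(t_i)=\E\,e^{-\|U_n\|^2/2}.
$$
The vectors $X_{n,i}$ are dependent, but each has the law of $X_n$. By Lemma \ref{lem_coupled}, the difference between the two expectations tends to $0$.

By isotropy, $\E\,m_2(\nu_n)=\E\,m_2(\nu_n^G)=\E\|X_n\|^2\le K$. The sets $\{m_2\le M\}$ are weakly compact, so the laws of $\nu_n$ and $\nu_n^G$ are tight. The functions $\nu\mapsto\prod_i\widehat\nu(t_i)$ span an algebra of bounded continuous functions which contains the constants, is closed under conjugation, and separates points. They therefore determine the law of a random probability measure. It follows that $\E H(\nu_n)-\E H(\nu_n^G)\to0$ for every bounded weakly continuous $H$.

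By Tietze's theorem we may choose $H$ to agree with $J$ on $\{m_2\le M\}$, with $0\le H\le C(1+M)^{1/2}$. For $\nu=\nu_n$ and $\nu=\nu_n^G$ we then have
$$
\E|J(\nu)-H(\nu)|\le C\,\E\big[(1+m_2(\nu))^{1/2};\ m_2(\nu)>M\big]\le C(1+K)(1+M)^{-1/2}.
$$
Letting $M\to\infty$ proves \eqref{eq_step}.

Conversely, apply \eqref{eq_info} with $l=1$, standard Gaussian noise, and the data $W_n$ of Lemma \ref{lem_test}. Then $I_n(1)=\tfrac12\E\log(1+q_n)$ and $I_n^G(1)\to\tfrac12\log2$. Since $\E\,q_n=1$, we obtain
$$
\E\big[\log2+\tfrac12(q_n-1)-\log(1+q_n)\big]\to0.
$$
The function of $q_n$ in brackets is nonnegative, and is bounded away from $0$ outside any neighborhood of $1$. Hence $q_n\cip1$, and Lemma \ref{lem_test}(i) gives \eqref{eq_Q}. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{thm_erm}}:
We omit the subscript $n$, and let $\Lambda$ be the Lipschitz constant of $h$. The vectors $U_j=(\Xi_j,G_j)\in\R^{2d}$ are isotropic. Let $M=\sup_{\|x\|\le1}l^{-1}\sum_j|U_j'x|$. By symmetrization with independent signs $s_j$ and the contraction principle \citep[Theorem 4.12]{LT},
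\begin{equation}
\label{eq_M}
\E M\le1+4\,\E\Big\|l^{-1}\sum_js_jU_j\Big\|\le1+4(2/c)^{1/2}.
\end{equation}
Replacing $\Xi_j'\theta$ by $\Xi_j'(a(\theta)+w(\theta))$ changes the first infimum by at most $\Lambda\eps_nM\cip0$.

For each $a\in\cA$ such that $S_a=\{\theta\in S:a(\theta)=a\}$ is nonempty, define
$$
R_a=\inf_{\theta\in S_a}\Big\{\frac1l\sum_{j=1}^lh\big(\Xi_j'a+\Xi_j'w(\theta)\big)+\rho(\theta)\Big\},
$$
and define $R_a^G$ in the same way with $G_j'w(\theta)$ in place of $\Xi_j'w(\theta)$. These are upper semicontinuous, hence measurable, functions of $U_1,\ldots,U_l$. We must show that $\min_aR_a-\min_aR_a^G\cip0$.

Changing one $U_j$ changes $R_a$ and $R_a^G$ by at most $2\|h\|_\infty/l$. By the bounded differences inequality \citep{McDiarmid}, each deviates from its mean by more than $\eps$ with probability at most $2\exp(-l\eps^2/2\|h\|_\infty^2)$. Since $\log|\cA|=o(l)$, the union bound reduces the theorem to
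\begin{equation}
\label{eq_means}
\max_a|\E R_a-\E R_a^G|\to0.
\end{equation}

Fix $\eta\in(0,1)$ and $\beta>0$. Partition $S_a$ into at most $(3/\eta)^d$ cells, on each of which $w(\theta)$ varies by at most $2\eta$. From each cell choose a point at which $\rho$ is within $\eta$ of its infimum on the cell, and let $F$ be the set of chosen points. Restricting either infimum to $F$ changes its mean by at most $\eta+2\eta\Lambda\,\E M$. For any functions $L_1,\ldots,L_l$, the minimum over $F$ of $l^{-1}\sum_jL_j+\rho$ differs from
\begin{equation}
\label{eq_soft}
-\frac1{\beta l}\log\sum_{\theta\in F}\exp\Big(-\beta\sum_{j=1}^lL_j(\theta)-\beta l\rho(\theta)\Big)
\end{equation}
by at most $(\beta l)^{-1}\log|F|\le(\beta c)^{-1}\log(3/\eta)$.

In \eqref{eq_soft}, replace $L_j=h(\Xi_j'a+\Xi_j'w(\theta))$ by $h(\Xi_j'a+G_j'w(\theta))$, one $j$ at a time. With $f=e^{-\beta h}$, one replacement changes the mean by $(\beta l)^{-1}$ times
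\begin{equation}
\label{eq_swap}
\E\log\int f(\Xi'a+\Xi'w)\dd\mu(w)-\E\log\int f(\Xi'a+G'w)\dd\mu(w).
\end{equation}
Here $\mu$ is the image under $w(\cdot)$ of the Gibbs measure on $F$ formed from the remaining terms. It is independent of $(\Xi,G)=(\Xi_j,G_j)$, so we may condition on it.

The integrals in \eqref{eq_swap} lie in a fixed compact subinterval of $(0,\infty)$, on which the logarithm is a uniform limit of polynomials. So \eqref{eq_swap} tends to $0$, uniformly in $a$ and $\mu$, provided that for each fixed $k$,
\begin{equation}
\label{eq_replicas}
\E\prod_{i=1}^kf(\Xi'a+\Xi'w_i)-\E\prod_{i=1}^kf(\Xi'a+G'w_i)\to0
\end{equation}
along all sequences of vectors $a,w_1,\ldots,w_k$ in the unit ball with $a'w_i=0$ and $\|w_i\|_{\cV}\le\eps_n$. The two $k$-dimensional random vectors in \eqref{eq_replicas} are tight, by isotropy. At $(t_1,\ldots,t_k)$ their characteristic functions are
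$$
\varphi(ta+w)\quad\hbox{and}\quad\varphi(ta)e^{-\|w\|^2/2},\qquad\hbox{where }t=\sum_it_i,\quad w=\sum_it_iw_i.
$$
The difference tends to $0$ by \eqref{eq_uniform}. Since $f$ is bounded and continuous, \eqref{eq_replicas} follows.

Summing over the $l$ replacements and using \eqref{eq_M}, we find that the upper limit in \eqref{eq_means} is at most $C\eta+2(\beta c)^{-1}\log(3/\eta)$, where $C$ depends only on $c$ and $\Lambda$. Let $\beta\to\infty$ and then $\eta\to0$. \qed

\medskip
\noindent\textit{Proof of Corollary \ref{cor_extremal}}:
Let $\mathbf G$ be the matrix with rows $G_{n,j}'$, and let $\theta_0(\mathbf G)$ be a measurable minimizer of the Gaussian problem. Let $H$ be an independent Haar-distributed orthogonal matrix if $S_n$ is the sphere, and an independent uniformly distributed diagonal sign matrix otherwise. Then $\theta^*=H\theta_0(\mathbf GH)$ is also a minimizer. It is uniform on $S_n$, because $\mathbf GH$ is independent of $H$. Hence
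$$
\P(\|\theta^*\|_{\cV_n}>\eps_n)\le2|\cV_n|\exp(-\eps_n^2d_n/2)\to0.
$$
By Corollary \ref{cor_decomp}(iii), with probability tending to $1$ we have $a_n(\theta^*)=0$ and $w_n(\theta^*)=\theta^*$. On that event the second infimum in Theorem \ref{thm_erm}, with $\rho_n=0$, is at most the Gaussian minimum. \qed

\section{Concluding remarks and open problems}
\label{sec_conclusions}

For thin-shell sub-Gaussian data, the only consequence of spherical symmetry that the conditional normal limit requires is the law of large numbers \eqref{eq_Q}. Several questions remain.

Example \ref{ex_sharp} shows that the size $e^{o(d_n)}$ in Theorem \ref{thm_lindeberg} is optimal. We do not know whether the factor $1/\log(1/\Delta)$ in \eqref{eq_size} can be replaced by a positive power of $\Delta$.

Theorem \ref{thm_main} and Proposition \ref{prop_all} treat two extreme classes of data. Between them lie the data with tail bounds of the form \eqref{eq_sharp}, for a prescribed $m_n=o(d_n)$. Which modulators give a normal limit for all such data?

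Finally, Theorem \ref{thm_info} compares a modulator with the Gaussian one only up to an error $o(l)$. It does not determine the largest $l$ for which the joint conditional law of $l$ projections is nearly normal, and we do not know how that threshold varies among modulators satisfying \eqref{eq_Q}.

\end{document}
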